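# Geometric and Spectral Alignment through the Activation: Dominant Windows of ReLU Layers Are Static and Block-Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a dominant spectral window survives the activation of a layer. Geometric and Spectral Alignment (GSA) describes trained layers by power-law spectra and by block structure in physical channel coordinates, but its certificates take the block structure as a hypothesis. We show that for ReLU the two properties are equivalent, once the spectrum is measured after the activation.

The input may be any signal with bounded third moments, plus Gaussian noise. If the activations lie within mean-square error $\varepsilon$ of an $R$-dimensional subspace, then the channels form nested groups, each with one gate and a low-dimensional support. These groups give a block-sparse factorization of the layer with size $R$ and error $\varepsilon$, up to powers of $\log(R/\varepsilon)$. The factorization is computed from the weights alone and is valid for all such inputs. No constant depends on the width or the input dimension.

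We also solve the random baseline. With random singular frames, ReLU destroys every power-law exponent $\alpha>1/2$ and GELU preserves every one. For tanh, sigmoid and SiLU there is a transition at $\alpha=1$. Finally, nearly lossless transport across a ReLU forces two adjacent layers to have nearly the same block-diagonal Gram matrix.

## 1. Introduction

Liu et al. [1, 2] describe a deep network by two kinds of data. The spectral data are power laws $\sigma_i\propto i^{-\alpha}$, whose exponent is called the Cartan coordinate. For $\alpha>1/2$, a window of rank $R$ then misses energy of order $R^{1-2\alpha}$. The physical data are groups of channels, each drawing on a small support, with some supports shared.

The second article proves that a given channel structure is stable when certain margins are positive. It does not show that such a structure must exist. It also recommends a comparison with random singular frames, without analyzing one.

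For the linear transport $W_{k+1}W_k$ used there, spectra cannot force channel structure, because a rotation of the hidden coordinates preserves all of them. The channel basis is singled out by the activation. We therefore study the activated layer $(Wx)_+$, where $t_+=\max\{t,0\}$, and its second-moment matrix
$$K=\mathbb E\big[(Wx)_+(Wx)_+^\top\big].$$

The main result, Theorem 4.5, is the following equivalence up to logarithmic factors:
$$
\begin{aligned}
&\text{a rank-}R\text{ window with error }\varepsilon\text{ for one input law}\\
&\quad\Longleftrightarrow\ \text{a channel hierarchy of size }R\text{ and noise }\varepsilon\\
&\quad\Longleftrightarrow\ \text{one block-sparse rank-}R\text{ window with error }\varepsilon\text{ for all input laws.}
\end{aligned}
$$
The laws are those of Assumption 2.2. No margin, spectral gap or randomness of the weights is assumed.

Theorem 5.4 computes the same spectrum for random frames. Paquette, Xiao and Zhu [3] proved that polynomial activations preserve the exponent in this model. They asked about ReLU, tanh and sigmoid, where experiments suggested preservation as well. The answer is negative for ReLU, and negative for the other two when $\alpha<1$. Theorem 6.1 treats the opposite extreme, in which the activation hardly widens the spectrum.

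The two-sided spectral estimates known to us prescribe the law of the points: uniform on a sphere [5], with a density in fixed dimension [6], or Gaussian [3]. For arbitrary points, the known implication runs from clustering to low rank [7]. The closest converse is due to Joudaki et al. [4]. For Gaussian inputs they show that an activation raises the participation ratio unless all channel correlations are $0$ or $\pm1$. Theorem 6.1 turns an inequality of that kind into a partition, whereas Theorem 4.5 allows an arbitrary gain in rank.

Several tools are borrowed. High Hadamard powers are used to decorrelate separated points in [8], and Lemma 2.5 is essentially the majorization theorem of [9]. Region growing comes from [10], trees of local principal subspaces from [11], weighted counting of polynomial coefficients from [12], and pivot rounding from [13].

| Object | Defined in | Counterpart in [2] |
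|---|---|---|
| $\operatorname{Tail}_R(K)$ | Definition 2.4 | Energy outside the dominant window |
| Finest groups and their supports | Definition 3.1 | Core |
| Supports of coarser groups | Definition 3.1 | Overlap and hubs |
| Block-sparse matrix $M$ | Theorem 3.3 | Physical Alignment Matrix |

*Table 1. Dictionary. Supports here are subspaces, so no SVD gauge is chosen.*

| Hypothesis | Conclusion | Result |
|---|---|---|
| Small channel hierarchy | Small window for every admissible input | Theorem 3.3 |
| Small window for one admissible input | Small channel hierarchy | Theorem 4.5 |
| Random frames | Order of the spectral tail, by activation | Theorem 5.4 |
| Nearly lossless interface | Common spectrum, frames and blocks | Theorem 6.1 |

*Table 2. Hypotheses and conclusions.*

## 2. Spectral tails and finite-dimensional notation

### 2.1 Channels and inputs

**Definition 2.1 (Channel geometry).** Let $W\in\mathbb R^{d\times n}$ have nonzero rows $w_1,\dots,w_d$. Put
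$$\mu_j=\|w_j\|^2,\qquad u_j=w_j/\|w_j\|,\qquad \rho_{ij}=\langle u_i,u_j\rangle,\qquad \delta_{ij}=\sqrt{1-\rho_{ij}^2}.$$
Since $\delta_{ij}=2^{-1/2}\|u_iu_i^\top-u_ju_j^\top\|_F$, this is a pseudometric bounded by $1$. Distances between channels refer to it. For an integer $P\ge1$ put
$$G_P=\big(\sqrt{\mu_i\mu_j}\,\rho_{ij}^P\big)_{i,j}.$$
Thus $G_1=WW^\top$. We write $G_P[A]$ for a principal submatrix and $\mu(A)=\sum_{j\in A}\mu_j$. In Sections 2–4 we normalize $\|W\|_F=1$.

**Assumption 2.2 (Admissible input).** Fix $B\ge1$. The input is $x=y+\xi$, where $\xi\sim N(0,I_n)$ is independent of $y$ and
$$\mathbb E|\langle v,y\rangle|^3\le B^3\|v\|^3\qquad\text{for all }v\in\mathbb R^n.$$
In Sections 2–4, the constants $c,C>0$ depend only on $B$.

**Remark 2.3 (Scope).** A general noise covariance is absorbed into $W$. By Gaussian concentration, $y$ may be any centered Lipschitz function of a Gaussian vector, with $B$ controlled by the Lipschitz constant. This includes centered hidden layers of Lipschitz networks with Gaussian input and injected noise. Some smoothing is necessary: if $x$ takes only $R$ values, then $K$ has rank at most $R$ for every $W$.

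### 2.2 Tail functionals

**Definition 2.4 (Tail and priced rank).** For a positive semidefinite matrix $X$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and for $\tau>0$, put
$$\operatorname{Tail}_R(X)=\sum_{i>R}\lambda_i,\qquad F_\tau(X)=\sum_i\min\{\lambda_i,\tau\}=\min_{R\ge0}\{\tau R+\operatorname{Tail}_R(X)\}.$$

The number $\operatorname{Tail}_R(K)$ is the least value of $\mathbb E\|(Wx)_+-M\psi(x)\|^2$ over all $d\times R$ matrices $M$ and all measurable maps $\psi$. If $X$ is the Gram matrix of vectors $v_j$, then
$$F_\tau(X)=\min_S\Big\{\tau\dim S+\sum_j\operatorname{dist}(v_j,S)^2\Big\},\tag{1}$$
where $S$ ranges over subspaces.

Both functionals are monotone in the positive semidefinite order, and neither increases on passing to a principal submatrix. Also $F_\tau(X)\ge\min\{\tau,\operatorname{tr}X\}$, and $F_\tau(aX)\ge aF_\tau(X)$ for $0\le a\le1$. In the next two lemmas, $\Phi$ denotes either functional.

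**Lemma 2.5 (Schur products spread the spectrum).** If $X,H\succeq0$ and $H_{jj}\ge a>0$ for all $j$, then $\Phi(X\circ H)\ge\Phi(aX)$.

*Proof.* It suffices to treat $\operatorname{Tail}_R$. Suppose first that $H$ has unit diagonal. For an orthogonal projector $\Pi$ of rank $R$, the matrix $\Pi\circ H$ has trace $R$ and satisfies $0\preceq\Pi\circ H\preceq I$. Hence
$$\operatorname{tr}\big(\Pi(X\circ H)\big)=\operatorname{tr}\big((\Pi\circ H)X\big)\le\sum_{i\le R}\lambda_i(X).$$
As $X\circ H$ and $X$ have equal trace, $\Phi(X\circ H)\ge\Phi(X)$.

In general, write $H=DH_0D$ with $D$ diagonal and $H_0$ of unit diagonal. Then $X\circ H=(DXD)\circ H_0$, and $DXD$ has the spectrum of $X^{1/2}D^2X^{1/2}\succeq aX$. ∎

Let $h_p$ denote the orthonormal Hermite polynomials for $N(0,1)$.

**Lemma 2.6 (High Hermite degrees).** Let $f_j=\sum_p a_{j,p}(y)\,h_p(\langle u_j,\xi\rangle)$ be square integrable. Suppose $\mathbb E\sum_{p\ge P}a_{j,p}^2\ge\omega\mu_j$ for all $j$. Then
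$$\Phi(\mathbb E ff^\top)\ge\Phi(\omega G_P).$$
This holds for arbitrary positive weights $\mu_j$ in the definition of $G_P$.

*Proof.* We have $\mathbb Ef_if_j=\sum_p\rho_{ij}^p\,\mathbb E[a_{i,p}a_{j,p}]$, and each degree contributes a positive semidefinite matrix. Discard the degrees below $P$. What remains is $G_P\circ H$, where
$$H_{ij}=(\mu_i\mu_j)^{-1/2}\sum_{p\ge P}\rho_{ij}^{\,p-P}\,\mathbb E[a_{i,p}a_{j,p}].$$
This matrix is positive semidefinite with diagonal at least $\omega$. Apply Lemma 2.5. ∎

**Corollary 2.7 (Static lower bound for ReLU).** For every admissible input and every $P\ge1$,
$$\Phi(K)\ge c\,\Phi(P^{-3/2}G_P).$$

*Proof.* Two integrations by parts show that the $p$-th Hermite coefficient of $z\mapsto(z+b)_+$ is, for $p\ge2$,
$$a_p(b)=\frac{e^{-b^2/2}\,h_{p-2}(-b)}{\sqrt{2\pi\,p(p-1)}}.$$
The classical asymptotic formula [14, §8.22] states that, uniformly for bounded $b$,
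$$h_p(b)=(2/\pi)^{1/4}p^{-1/4}e^{b^2/4}\Big(\cos\big(b\sqrt{p+1/2}-p\pi/2\big)+o(1)\Big).$$
Consecutive phases differ by $\pi/2+o(1)$. Hence $a_p^2+a_{p+1}^2\ge cp^{-5/2}$ for large $p$, and
$$\sum_{p\ge P}a_p(b)^2\ge cP^{-3/2}\qquad(P\ge1,\ |b|\le2B).\tag{2}$$
By Markov's inequality, $|\langle u_j,y\rangle|\le2B$ with probability at least $7/8$. Apply Lemma 2.6 to $f_j=\sqrt{\mu_j}\,(\langle u_j,\xi\rangle+\langle u_j,y\rangle)_+$. ∎

## 3. Channel hierarchies and block-sparse transport

**Definition 3.1 (Channel hierarchy).** Put $\theta_t=2^{-t}$. A *channel hierarchy* $\mathcal H$ consists of families $\mathcal P_0,\dots,\mathcal P_T$ of channel groups, together with supports, such that:

1. $\mathcal P_0$ consists of the single group $\{1,\dots,d\}$;
2. the groups in $\mathcal P_t$ are disjoint and have diameter at most $\theta_t$;
3. for $t\ge1$, each group in $\mathcal P_t$ lies in a group of $\mathcal P_{t-1}$, called its parent;
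4. each $A\in\mathcal P_t$ has a nonzero subspace $S_{t,A}\subseteq\mathbb R^n$, called its support.

Let $t(j)$ be the last level at which channel $j$ belongs to a group. Define
$$\operatorname{size}(\mathcal H)=\sum_t\sum_{A\in\mathcal P_t}\dim S_{t,A},$$
$$\operatorname{noise}(\mathcal H)=\sum_t\theta_t\sum_{A\in\mathcal P_t}\sum_{j\in A}\operatorname{dist}(w_j,S_{t,A})^2+\sum_j\theta_{t(j)}^3\,\mu_j.$$

Both quantities depend only on the weights. The next lemma explains the powers of $\theta_t$.

**Lemma 3.2 (Disagreement of two gates).** Let $u,u'$ be unit vectors with $\langle u,u'\rangle\ge0$. Let $D$ be the event that $\langle u,x\rangle$ and $\langle u',x\rangle$ have different signs. For every admissible input and every $v$,
$$\mathbb E\big[\mathbf 1_D\langle v,x\rangle^2\big]\le C\|u-u'\|\,\|v\|^2,\qquad \mathbb E\big[\mathbf 1_D\langle u,x\rangle^2\big]\le C\|u-u'\|^3.$$

*Proof.* Assume $u\ne u'$. Let $a,b$ be the unit vectors along $u+u'$ and $u-u'$, which are orthogonal. Put $\eta=\|u-u'\|/\|u+u'\|$, so that $\eta\le\min\{1,\|u-u'\|\}$.

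On $D$ we have $|\langle a,x\rangle|\le\eta|\langle b,x\rangle|$. If $v'$ is the component of $v$ orthogonal to $a$, then on $D$
$$|\langle v,x\rangle|\le\|v\|\,|\langle b,x\rangle|+|\langle v',x\rangle|.$$
Condition on $y$ and on the component of $\xi$ orthogonal to $a$. The right side is then fixed, and $\langle a,x\rangle$ has density at most $1/2$. So $D$ has conditional probability at most $\eta|\langle b,x\rangle|$. Hölder's inequality and the third-moment bound give the first estimate.

On $D$ we also have $|\langle u,x\rangle|\le|\langle u-u',x\rangle|$. Taking $v=u-u'$ gives the second estimate. ∎

**Theorem 3.3 (Block-sparse realization).** Every hierarchy $\mathcal H$ determines a matrix $M$ with $2\operatorname{size}(\mathcal H)$ columns and a feature map $\psi$ with the following properties.

- **(B1)** Each column of $M$ is supported on one channel group.
- **(B2)** The corresponding feature is a linear form from that group's support, multiplied by the gate of the group or of its parent.
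- **(B3)** For every admissible input, $\mathbb E\|(Wx)_+-M\psi(x)\|^2\le C\operatorname{noise}(\mathcal H)$.

Here the gate of a group is $\operatorname{sgn}\langle u_i,x\rangle$ for one fixed member $i$. The parent gate of the root is constant.

*Proof.* **Telescoping the gate.** Fix a channel $j$ and put $g=\operatorname{sgn}\langle u_j,x\rangle$. For $0\le t\le t(j)$, let $i$ be the fixed member of its level-$t$ group, and let $S_t$ be the support of that group. Choose $c_t=\pm u_i$ with $\langle c_t,u_j\rangle\ge0$. Then $\|c_t-u_j\|\le\sqrt2\,\theta_t$.

Put $g_t=\operatorname{sgn}\langle c_t,x\rangle$ and $g_{-1}=-1$. We have
$$2\langle w_j,x\rangle_+=\sum_{t=0}^{t(j)}(g_t-g_{t-1})\langle w_j,x\rangle+(g-g_{t(j)})\langle w_j,x\rangle.$$
Drop the last term. In term $t$, replace $w_j$ by its projection onto $S_t$, and expand it in an orthonormal basis of $S_t$. Each basis vector $v$ gives two features of the form (B2). Their columns have entries $\pm\frac12\langle w_j,v\rangle$ on the group and zero elsewhere. This proves (B1) and (B2).

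**Error.** By Lemma 3.2, the dropped term has mean square at most $C\theta_{t(j)}^3\mu_j$. The other errors are $X_t=(g_t-g_{t-1})\langle r_t,x\rangle$, where $\|r_t\|=\operatorname{dist}(w_j,S_t)$.

Let $D_t=\{g_t\ne g_{t-1}\}$. For $t\ge1$, this event forces $g_t$ or $g_{t-1}$ to differ from $g$. Lemma 3.2 therefore gives
$$\mathbb E\big[\mathbf 1_{D_t}\langle v,x\rangle^2\big]\le C\theta_t\|v\|^2.$$
For $t=0$ the same bound follows from the moment assumption. By Cauchy–Schwarz, for $s\le t$,
$$\mathbb E|X_sX_t|\le C\theta_t\|r_s\|\|r_t\|=C\,2^{-(t-s)/2}\big(\theta_s^{1/2}\|r_s\|\big)\big(\theta_t^{1/2}\|r_t\|\big).$$
Summing gives $\mathbb E(\sum_tX_t)^2\le C\sum_t\theta_t\|r_t\|^2$. A sum over $j$ proves (B3). ∎

**Remark 3.4 (Clustering alone does not determine the window).** Take a small dyadic $\theta$ and rows $w_j=d^{-1/2}(\sqrt{1-\theta^2},\theta v_j)$, with unit vectors $v_j$ satisfying $|\langle v_i,v_j\rangle|\le1/2$. All distances between distinct channels are then of order $\theta$.

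If the $v_j$ are orthonormal, then $G_1\succeq\theta^2I/d$, and Corollary 2.7 gives $\operatorname{Tail}_R(K)\ge c\theta^2$ for $R\le d/2$. But the $v_j$ can also be chosen in dimension $O(\log d)$. One group with full support, repeated down to scale $2\theta$, then gives a tail $O(\theta^3)$ at rank $O(\log d\,\log(1/\theta))$.

The two layers have the same pairwise distances up to a constant factor, yet their tails differ by a power of $\theta$. The supports account for the difference.

## 4. Dynamic-to-static: from activation spectra to channel hierarchies

We now prove the converse. Fix $0<\tau\le1/2$ and put
$$\Lambda=\lceil\log_2(1/\tau)\rceil+1,\qquad \mathcal F=\sup_{P\ge1}F_\tau(P^{-3/2}G_P).$$
Taking $P=1$, and using Corollary 2.7, gives
$$\tau\le\mathcal F\le CF_\tau(K).\tag{3}$$

A high Hadamard power has two effects. It magnifies the linear structure inside a small group, and it decouples separated groups. We establish these in turn.

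### 4.1 Local costs

**Definition 4.1 (Cost of a group).** For a dyadic $\theta\le1/2$ and a set $A$ of channels, put
$$\operatorname{cost}_\theta(A)=\min\big\{\theta^3\mu(A),\ F_\tau(\theta G_1[A])\big\}.$$
Call $A$ *$\theta$-heavy* if $\theta^3\mu(A)>\tau$.

The cost is monotone in $A$ and at most $1$. It is at least $\tau$ on heavy sets. A heavy set of diameter at most $\theta$ has a nonzero subspace $S$ with
$$\tau\dim S+\theta\sum_{j\in A}\operatorname{dist}(w_j,S)^2\le2\operatorname{cost}_\theta(A).\tag{4}$$
Indeed, the line through any member gives at most $\tau+\theta^3\mu(A)$. The minimizer in (1), replaced by a line if it is zero, gives at most $\tau+F_\tau(\theta G_1[A])$.

**Lemma 4.2 (Magnification inside a group).** If $A$ has diameter at most $\theta$ and $P\ge\theta^{-2}$, then
$$\operatorname{cost}_\theta(A)\le4F_\tau(\theta^3G_P[A]).$$

*Proof.* By Lemma 2.5 we may take $P=\theta^{-2}$. Write $F=F_\tau(\theta^3G_P[A])$. If $A$ is not heavy, then $F=\theta^3\mu(A)$ and the claim holds. Otherwise $F\ge\tau$.

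Fix a member direction $u$ and write $u_j=a_ju+v_j$ with $v_j\perp u$. Then $a_j^2\ge1-1/P$. Every term in the binomial expansion of $(a_ia_j+\langle v_i,v_j\rangle)^P$ is a positive semidefinite matrix. Keep only the term
$$P\,(a_ia_j)^{P-1}\langle v_i,v_j\rangle.$$
Let $V$ be the Gram matrix of the vectors $\sqrt{\mu_j}\,v_j$. Since $a_j^{2(P-1)}\ge1/e$ and $\theta^3P=\theta$, Lemma 2.5 gives $F\ge F_\tau(\theta V)/e$. Adjoining $u$ to the subspace in (1) now gives
$$F_\tau(\theta G_1[A])\le F_\tau(\theta V)+\tau\le(e+1)F.\qquad∎$$

**Lemma 4.3 (Decoupling of separated groups).** Suppose the sets $A_1,\dots,A_k$ are at mutual distance greater than $r$, and $P\ge3\Lambda/r^2$. Then
$$\sum_aF_\tau(\theta^3G_P[A_a])\le F_\tau(\theta^3G_P)+\tau.$$

*Proof.* If $\delta_{ij}>r$, then
$$|\rho_{ij}|^P\le e^{-Pr^2/2}\le\tau^{3/2}.\tag{5}$$
Let $X$ be the restriction of $\theta^3G_P$ to the union of the sets, and let $X'$ be its block-diagonal part. They have equal trace, at most $1$, and $\|X-X'\|_F\le\tau^{3/2}$.

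Let $\Pi$ project onto the eigenvectors of $X$ with eigenvalue above $\tau$. Its rank is at most $1/\tau$. Hence
$$F_\tau(X')\le\tau\operatorname{rank}\Pi+\operatorname{tr}\big((I-\Pi)X'\big)=F_\tau(X)+\operatorname{tr}\big(\Pi(X-X')\big)\le F_\tau(X)+\tau.$$
The left side is the sum in the statement. ∎

### 4.2 Extraction at one scale

An arbitrary layer need not split into separated groups. We create the separation by growing each group until its boundary no longer doubles its cost. Let $L=2^b$ be the power of two in $[4\Lambda,8\Lambda)$.

**Proposition 4.4 (One-scale extraction).** Let $\theta\le1/2$ be dyadic. Suppose the channels are partitioned into *atoms* of diameter at most $r=\theta/L$. There is a family $\mathcal Q$ of disjoint $\theta$-heavy unions of atoms, each of diameter at most $\theta$, that covers every $\theta$-heavy atom. The set $U$ of uncovered channels satisfies
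$$\sum_{A\in\mathcal Q}\operatorname{cost}_\theta(A)+\theta^3\mu(U)\le C\Lambda^{9/2}\mathcal F.$$

*Proof.* **Construction.** Start with $U=\{1,\dots,d\}$. For $A\subseteq U$, let $A^+$ be the union of the atoms in $U$ that contain a point within distance $r$ of $A$.

While some $j\in U$ has $\{j\}^+$ heavy, put $A^0=\{j\}^+$ and $A^{i+1}=(A^i)^+$. The costs of these sets lie in $[\tau,1]$. Thus some $i\le\Lambda-2$ satisfies
$$\operatorname{cost}_\theta(A^{i+1})\le2\operatorname{cost}_\theta(A^i).$$
Add $A^{i+1}$ to $\mathcal Q$, remove it from $U$, and call $A^i$ its interior.

Each step increases the distance from $j$ by at most $2r$. The new group therefore has diameter at most $4r\Lambda\le\theta$. Different interiors are at distance greater than $r$. At termination, $U$ contains no heavy atom.

**Cost of the groups.** Put $P=3\Lambda L^2\theta^{-2}$. Then
$$F_\tau(\theta^3G_P)\le(3\Lambda L^2)^{3/2}\mathcal F\le C\Lambda^{9/2}\mathcal F.$$
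Lemmas 4.2 and 4.3, applied to the interiors, give
$$\sum_{A\in\mathcal Q}\operatorname{cost}_\theta(A)\le8\big(F_\tau(\theta^3G_P)+\tau\big).$$

**Uncovered channels.** For every $j\in U$, the channels of $U$ within distance $r$ of $j$ have total weight at most $\tau/\theta^3$. The Schur test with weights $\sqrt{\mu_j}$, together with (5), gives
$$\|\theta^3G_P[U]\|_2\le\max_{j\in U}\theta^3\sum_{i\in U}\mu_i|\rho_{ij}|^P\le2\tau.$$
Hence $\theta^3\mu(U)\le2F_\tau(\theta^3G_P[U])\le2F_\tau(\theta^3G_P)$. Add the two estimates and use $\tau\le\mathcal F$. ∎

### 4.3 The structure theorem

**Theorem 4.5 (Dominant windows are static and block-sparse).** From $W$ and $\tau$ alone one can construct a hierarchy $\mathcal H_\tau$ with the following properties.

- **(D1) Two-sided characterization.** For every admissible input,
$$cF_\tau(K)\le\tau\operatorname{size}(\mathcal H_\tau)+\operatorname{noise}(\mathcal H_\tau)\le C\Lambda^9F_\tau(K).$$
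- **(D2) Existence of channel structure.** Suppose $\operatorname{Tail}_R(K)\le\varepsilon$ for one admissible input, where $R\ge1$ and $0<\varepsilon\le1/2$. For $\tau=\varepsilon/R$,
$$\operatorname{size}(\mathcal H_\tau)\le C\Lambda^9R,\qquad\operatorname{noise}(\mathcal H_\tau)\le C\Lambda^9\varepsilon.$$
- **(D3) Invariance.** In that case, let $M,\psi$ be the block-sparse realization of $\mathcal H_\tau$. For every admissible input and every next layer $W'$,
$$\mathbb E\|W'(Wx)_+-W'M\psi(x)\|^2\le C\Lambda^9\varepsilon\,\|W'\|_2^2.$$

*Proof.* **Nested groups.** Let $m$ be the least integer with $L^{-3m}\le\tau$, so that $1\le m\le\Lambda$. Apply Proposition 4.4 at the scales $\theta=L^{-k}$, in the order $k=m,m-1,\dots,1$. Denote its outputs by $\mathcal Q_k$ and $U_k$.

For $k=m$, use singletons as atoms. No set is heavy at this scale, so $\mathcal Q_m$ is empty. For $k<m$, use as atoms the members of $\mathcal Q_{k+1}$ and the singletons outside them. Each member of $\mathcal Q_{k+1}$ remains heavy at the coarser scale, so it lies in a member of $\mathcal Q_k$.

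For $(k-1)b<t\le kb$, set $\mathcal P_t=\mathcal Q_k$, with the supports given by (4) at scale $L^{-k}$. For the root, use the minimizer in (1) for $G_1$, replaced by a line if it is zero. This defines $\mathcal H_\tau$ without reference to the input.

**Total cost.** The root contributes at most $2\mathcal F$ to $\tau\operatorname{size}+\operatorname{noise}$ through its support. There are $b\le L$ levels carrying $\mathcal Q_k$, and their scales sum to at most $L\cdot L^{-k}$. By (4), their supports contribute at most
$$2L\sum_{A\in\mathcal Q_k}\operatorname{cost}_{L^{-k}}(A).$$
If $k$ is the least index with $j\in U_k$, then $t(j)=(k-1)b$. The last sum in the noise is therefore at most $L^3\sum_kL^{-3k}\mu(U_k)$.

Proposition 4.4 now bounds the total by
$$2\mathcal F+CmL^3\Lambda^{9/2}\mathcal F\le C\Lambda^9\mathcal F.$$
With (3), this is the upper bound in (D1).

**Remaining claims.** Theorem 3.3 gives $F_\tau(K)\le2\tau\operatorname{size}(\mathcal H_\tau)+C\operatorname{noise}(\mathcal H_\tau)$, which is the lower bound in (D1). Under the hypothesis of (D2), we have $F_\tau(K)\le\tau R+\varepsilon=2\varepsilon$, so (D2) follows from (D1). Finally, (D3) follows from (D2) and (B3). ∎

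**Corollary 4.6 (The activated Cartan exponent is a static invariant).** Fix $\alpha>1/2$ and a family of layers of arbitrary dimensions. The following are equivalent, with $o(1)$ uniform over the family as $R\to\infty$.

1. Each layer has an admissible input with $\operatorname{Tail}_R(K)\le R^{1-2\alpha+o(1)}$.
2. Each layer has hierarchies of size at most $R$ and noise at most $R^{1-2\alpha+o(1)}$.
3. The bound in statement 1 holds for every admissible input.

*Proof.* Assume statement 1. Apply (D2) with $\varepsilon=R^{1-2\beta}$, for any $\beta\in(1/2,\alpha)$. Then $\Lambda=O(\log R)$, so the factors $\Lambda^9$ do not affect exponents. Letting $\beta\uparrow\alpha$ gives statement 2. Theorem 3.3 gives statement 3 from statement 2, and statement 3 contains statement 1. ∎

**Remark 4.7 (Meaning for compression).** The construction uses pairwise angles and polynomially many SVDs of row submatrices. It needs no forward pass. Up to logarithms, it competes with principal component analysis of the true activations, and hence with every encoder followed by a linear decoder.

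## 5. Random frames and transfer of the Cartan exponent

**Definition 5.1 (Random baseline).** Let $\alpha>1/2$ and $n\ge d$. Let $W$ have entries $W_{jl}=l^{-\alpha}g_{jl}$, with independent standard Gaussian $g_{jl}$. For an activation $\phi$ put
$$K_\phi=\tfrac1d\,\mathbb E_\xi\big[\phi(W\xi)\phi(W\xi)^\top\big],\qquad e_\phi(R)=\mathbb E_W\operatorname{Tail}_R(K_\phi).$$

The law of $W$ is invariant under rotations of the channels. This is the model of [3], whose covariance exponent is $2\alpha$.

We assume that $\phi''$ is a finite signed measure, and denote its Fourier transform by $\widehat{\phi''}$. Let $\Omega(P)$ be the infimum, over $1\le r\le2$, of the Hermite energy of $z\mapsto\phi(rz)$ in degrees at least $P$. Throughout this section $C\le R\le cd$. Constants may depend on $\alpha$, $\phi$ and the exponent $\gamma$ below, but not on $R$, $d$ or $n$.

**Proposition 5.2 (Lower bounds).** We have
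$$e_\phi(R)\ge c\,\Omega\big(\lceil C(\log R)^{2\alpha}\rceil\big),\qquad e_\phi(R)\ge c\,\Omega(1)\,R^{1-2\alpha}.$$

*Proof.* Let $A=\{j:1\le\|w_j\|\le2\}$. Since $\sum_l l^{-2\alpha}<\infty$, the probability $\kappa$ that $j\in A$ is bounded below independently of $n$. Put $X_P=(\rho_{ij}^P/d)_{i,j\in A}$. Lemma 2.6 gives
$$\operatorname{Tail}_R(K_\phi)\ge\Omega(P)\operatorname{Tail}_R(X_P).$$
We use the elementary bound $\operatorname{Tail}_R(X)\ge\operatorname{tr}X-\sqrt R\,\|X\|_F$. For $k\le n$, write $g_j'=(g_{j1},\dots,g_{jk})$.

**High degrees.** For distinct $i,j\in A$,
$$\delta_{ij}^2\ge\tfrac14k^{-2\alpha}\operatorname{dist}(g_j',\mathbb Rg_i')^2.$$
Without conditioning on $A$, the squared distance has the law $\chi^2_{k-1}$. Take $P=\lceil6k^{2\alpha}\rceil$ and use $\rho_{ij}^{2P}\le e^{-P\delta_{ij}^2}$. This gives
$$\mathbb E\|X_P\|_F^2\le d^{-1}+(1+Pk^{-2\alpha}/2)^{-(k-1)/2}\le d^{-1}+2^{1-k}.$$
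Also $\mathbb E\operatorname{tr}X_P=\kappa$. With $k=\lceil\log_2R+C\rceil$ we obtain $\mathbb E\operatorname{Tail}_R(X_P)\ge\kappa/2$, which proves the first bound.

**Degree one.** Let $Y=(\langle g_i',g_j'\rangle/(dk))_{i,j\in A}$. Monotonicity and Lemma 2.5 give
$$\operatorname{Tail}_R(X_1)\ge\tfrac14k^{1-2\alpha}\operatorname{Tail}_R(Y).$$
Here $\mathbb E\operatorname{tr}Y\ge\kappa-\sqrt{2/k}$ and $\mathbb E\|Y\|_F^2\le3/d+1/k$. Taking $k=\lceil CR\rceil$ gives $\mathbb E\operatorname{Tail}_R(Y)\ge\kappa/2$, which proves the second bound. ∎

**Proposition 5.3 (Upper bound).** For every $0<\gamma<2\alpha-1$,
$$e_\phi(R)\le CR^{-\gamma}+C\int_{|\zeta|>c(\log R)^\alpha}|\widehat{\phi''}(\zeta)|^2\,\zeta^{-4}\,d\zeta.$$

*Proof.* Fix $\gamma<\gamma_1<\gamma_2<2\alpha-1$ and a parameter $N\ge1$.

**The window.** Give a multi-index $\nu$ the weight
$$\varrho(\nu)=\prod_{l:\,\nu_l>0}(1+l/N)\,\nu_l.$$
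Let $\mathcal I$ consist of $R$ multi-indices of least weight. Since $q=\gamma_2/\gamma_1>1$,
$$\sum_\nu\varrho(\nu)^{-q}\le\prod_l\big(1+C(1+l/N)^{-q}\big)\le e^{CN}.$$
Therefore
$$\varrho(\nu)^{\gamma_2}\ge e^{-CN}R^{\gamma_1}\qquad(\nu\notin\mathcal I).\tag{6}$$
Let $\Pi$ project, in the variable $\xi$, onto the Hermite polynomials indexed by $\mathcal I$. Let $w$ be a random row and put $t=\langle w,\xi\rangle$. With norms in $L^2(w,\xi)$, we have $e_\phi(R)\le\|(I-\Pi)\phi(t)\|^2$.

**Plane waves.** The function $\Psi(\zeta)=(I-\Pi)e^{\mathrm i\zeta t}$ is holomorphic with values in $L^2$ for $|\operatorname{Im}\zeta|<1/2$. Given $w$, the squared moduli of the Hermite coefficients of $e^{\mathrm i\zeta t}$ are
$$e^{2(\operatorname{Im}\zeta)^2\|w\|^2}\prod_l e^{-|\zeta w_l|^2}\frac{|\zeta w_l|^{2\nu_l}}{\nu_l!}.$$

Let $|\operatorname{Im}\zeta|\le1/4$ and $|\zeta|\le2N^\alpha$. The prefactor is at most $e^{\|w\|^2/8}$, which has bounded expectation. Tilting by it keeps the coordinates of $w$ independent and Gaussian, and multiplies their variances by at most $4/3$. Thus
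$$\|\Psi(\zeta)\|^2\le C\,\mathbb P(\nu\notin\mathcal I).$$
Here the $\nu_l$ are independent mixed Poisson variables. Their random means are at most $6m_lZ_l^2$, where $m_l=(N/l)^{2\alpha}$ and the $Z_l$ are standard Gaussian.

For an integer $k\ge\gamma_2$, we have $\mathbb E\nu_l^k\le C(m_l+m_l^k)$. Hence
$$\mathbb E\varrho(\nu)^{\gamma_2}\le\prod_l\Big(1+C(1+l/N)^{\gamma_2}(m_l+m_l^k)\Big)\le e^{CN}.$$
For the last step, the logarithm of a factor is at most $C+C\log(N/l)$ when $l\le N$. It is at most $C(N/l)^{2\alpha-\gamma_2}$ when $l>N$, and $2\alpha-\gamma_2>1$.

Markov's inequality and (6) now give $\|\Psi(\zeta)\|^2\le e^{CN}R^{-\gamma_1}$. By Cauchy's estimates, a bound of the same form holds for $\Psi'$ and $\Psi''$ on $[-N^\alpha,N^\alpha]$.

**Splitting the activation.** Put
$$\phi_{\rm lo}(t)=\frac1{2\pi}\int_{|\zeta|\le N^\alpha}\widehat{\phi''}(\zeta)\,\frac{1+\mathrm i\zeta t-e^{\mathrm i\zeta t}}{\zeta^2}\,d\zeta,\qquad
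\phi_{\rm hi}(t)=-\frac1{2\pi}\int_{|\zeta|>N^\alpha}\widehat{\phi''}(\zeta)\,\frac{e^{\mathrm i\zeta t}}{\zeta^2}\,d\zeta.$$
The function $\phi-\phi_{\rm lo}-\phi_{\rm hi}$ has zero second derivative, so it is affine. Evaluation at $0$ and $1$ bounds its coefficients by $CN^\alpha$. Taylor's formula for $\Psi$ gives
$$\|(I-\Pi)(\phi-\phi_{\rm hi})(t)\|^2\le CN^{2\alpha}e^{CN}R^{-\gamma_1}.$$
This is at most $CR^{-\gamma}$ when $N=c\log R$ with $c$ small.

Finally, $t$ has density at most $\mathbb E\|w\|^{-1}\le C$. Plancherel's theorem bounds $\|\phi_{\rm hi}(t)\|^2$ by the integral term in the statement. ∎

**Theorem 5.4 (Transfer law for random frames).** In the model of Definition 5.1, the following hold.

- **(N1)** For ReLU and every $\alpha>1/2$, $\;e_\phi(R)\asymp(\log R)^{-3\alpha}$.
- **(N2)** For tanh, sigmoid and SiLU with $1/2<\alpha\le1$, $\;e_\phi(R)=\exp\big(-\Theta((\log R)^\alpha)\big)$.
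- **(N3)** For these three activations with $\alpha>1$, and for GELU and erf with every $\alpha>1/2$, $\;e_\phi(R)=R^{1-2\alpha+o(1)}$.

*Proof.* **Upper bounds.** For ReLU, $\widehat{\phi''}\equiv1$. For tanh, sigmoid and SiLU, $\phi''$ is analytic and exponentially decaying on the strip $|\operatorname{Im}t|\le1$, so $|\widehat{\phi''}(\zeta)|\le Ce^{-|\zeta|}$. For GELU and erf, $|\widehat{\phi''}(\zeta)|\le Ce^{-c\zeta^2}$. Insert these estimates in Proposition 5.3.

**Lower bounds.** Proposition 5.2 gives (N1) by (2), and gives (N3) because $\Omega(1)>0$. For (N2) it suffices to prove $\Omega(P)\ge e^{-C\sqrt P}$ for large $P$.

Each of the three activations has a simple pole at $\mathrm ib$, where $b=\pi/2$ or $b=\pi$. It has no other singularity in $0\le\operatorname{Im}t\le2b$, and it grows at most linearly there. Shifting the contour past this pole gives, for large $\zeta$ and uniformly in $r\in[1,2]$,
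$$\big|\mathbb E\,\phi(rZ)e^{\mathrm i\zeta Z}\big|\ge ce^{-b\zeta/r}-Ce^{-2b\zeta/r}\ge ce^{-b\zeta},\qquad Z\sim N(0,1).$$
The Hermite energies of $e^{\mathrm i\zeta Z}$ form a Poisson distribution with mean $\zeta^2$. For $\zeta^2=2P$, the degrees below $P$ carry mass at most $e^{-cP}$. By Cauchy–Schwarz,
$$ce^{-b\sqrt{2P}}\le\Omega(P)^{1/2}+Ce^{-cP},$$
which gives the required bound. ∎

**Remark 5.5 (What the baseline shows).** By Theorem 3.3 and (N1), the best hierarchy of size $R$ for the random layer $W/\sqrt d$ has expected noise at least $c(\log R)^{-3\alpha}$. A power-law decay of the noise therefore cannot be produced by regrouping the channels of a random layer.

The tails in (N1), and in (N2) for $\alpha<1$, decay more slowly than every power of $R$. This range includes the value $2\alpha=1.31$ used in the simulations of [3]. The effect comes from high Hermite degrees with little energy, so the leading eigenvalues can still resemble a power law. A floor of this kind is observed numerically in [3] for the Heaviside function.

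## 6. Lossless transport and exact block structure

The simplest pattern in [2] assigns one channel group to each singular mode. It is the equality case of a trace inequality, and this case is stable without logarithmic loss.

**Theorem 6.1 (Rigidity of a nearly lossless interface).** Let $W$ and $W'$ be adjacent layers, scaled so that $\Gamma=WW^\top$ and $\Gamma'=W'^\top W'$ have unit Frobenius norm. Put $v=\operatorname{Var}(Z_+)=(\pi-1)/(2\pi)$, and define $\varepsilon$ by
$$\operatorname{tr}\operatorname{Cov}\big(W'(W\xi)_+\big)=(1-\varepsilon)\,v.$$
Then $\varepsilon\ge0$, and there is a partition of the channels such that
$$\|\Gamma-\Gamma_*\|_F^2+\|\Gamma'-\Gamma_*\|_F^2\le C\varepsilon.$$
Here $(\Gamma_*)_{ij}=\sqrt{\mu_i\mu_j}$ within a group and is zero between groups. The constant $C$ is absolute. Conversely, $\Gamma=\Gamma'=\Gamma_*$ implies $\varepsilon=0$.

*Proof.* **The deficit.** Let $X=\operatorname{Cov}((W\xi)_+)/v$. The Hermite expansion of ReLU has no odd degrees above one. Hence
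$$X_{ij}=\sqrt{\mu_i\mu_j}\,\big(\omega\rho_{ij}+(1-\omega)k(\rho_{ij})\big),\qquad \omega=\frac{\pi}{2\pi-2}\in(\tfrac12,\tfrac34),$$
where $0\le k(\rho)\le\rho^2$ and $k(1)=1$. Considering each sign of $\rho_{ij}$ gives
$$X_{ij}=\beta_{ij}\Gamma_{ij},\qquad 0\le\beta_{ij}\le1-\tfrac18(1-\rho_{ij}).$$
Thus $0\le1-\varepsilon=\langle\Gamma',X\rangle\le\|X\|_F\le1$, and so $\sum_{i,j}\Gamma_{ij}^2(1-\beta_{ij}^2)\le2\varepsilon$. It follows that
$$\|\Gamma'-X\|_F^2\le2\varepsilon,\qquad\|\Gamma-X\|_F^2\le2\varepsilon,\qquad\sum_{i,j}\mu_i\mu_j\rho_{ij}^2(1-\rho_{ij})\le16\varepsilon.\tag{7}$$
If $\Gamma=\Gamma'=\Gamma_*$, then $X=\Gamma$, which proves the converse.

**The partition.** Join $i$ and $j$ when $\rho_{ij}\ge0.9$, and give each pair the weight $\mu_i\mu_j$. Call a triple *bad* if exactly two of its pairs are joined. By the triangle inequality for angles, its missing pair has $0.62\le\rho<0.9$. By (7), all such pairs have total weight at most $C\varepsilon$.

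Repeatedly choose a remaining channel as pivot, with probability proportional to $\mu_j$. Remove it together with its remaining neighbors as one group. Call a pair *misplaced* if it is joined and separated, or unjoined and grouped. This happens exactly when the third member of a bad triple containing the pair becomes the pivot while all three remain.

For a bad triple $T=\{i,j,l\}$, the probability that $i$ becomes the pivot while all three remain is $\mu_iz_T$, with the same number $z_T$ for each member. The expected misplaced weight is therefore $3\sum_T\mu_i\mu_j\mu_lz_T$.

For fixed $j,l$, these events are disjoint over $i$, because each removes $j$ or $l$. So $\sum_i\mu_iz_{\{i,j,l\}}\le1$. Charging each triple to its missing pair bounds the expected misplaced weight by $C\varepsilon$. Fix an outcome that attains this bound.

**The error.** A misplaced pair has $(\Gamma-\Gamma_*)_{ij}^2\le4\mu_i\mu_j$. Every other pair has $(\Gamma-\Gamma_*)_{ij}^2\le10\mu_i\mu_j\rho_{ij}^2(1-\rho_{ij})$. Thus $\|\Gamma-\Gamma_*\|_F^2\le C\varepsilon$, and (7) transfers the bound to $\Gamma'$. ∎

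**Remark 6.2 (Three alignments from one number).** Each block of $\Gamma_*$ has rank one, so each mode occupies its own channel group. The output Gram matrix of $W$ and the input Gram matrix of $W'$ are both close to $\Gamma_*$, which is angular alignment in energy-weighted form. By the Hoffman–Wielandt inequality, their spectra agree to within $O(\sqrt\varepsilon)$ in $\ell^2$.

## 7. Conclusion

For ReLU layers with smoothed inputs, the spectral and physical parts of GSA determine one another. A small window after the activation exists, up to logarithms, exactly when the channels have a small hierarchy of shared gates and supports. The weights alone determine such a hierarchy. Random frames admit no hierarchy with power-law noise, and their effect on the exponent depends on the regularity of the activation.

Theorem 4.5 concerns layers without separate biases. Its power $\Lambda^9$ is not optimized, so it identifies exponents and is not a numerical certificate at present widths. We have not derived the one-third margin of [2], nor shown that a particular optimizer produces power-law activations. The theorem shows that any procedure producing them, with exponent above $1/2$ on admissible inputs, must also produce channel structure.
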